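# One Adaptive Fuzzy Filter for All Smooth Convex Error Criteria: The Optimal Dimension-Free Gain Is Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deterministic robustness bounds for LMS-like filters certify each algorithm under its own error criterion. This paper determines how well one filter can do under all such criteria together. We consider Sugeno models whose firing strengths are available and bounded in $p$-norm and whose noise-free output lies in a known range. The disturbances are arbitrary. A filter has universal gain $\gamma$ if, under every smooth even convex criterion, its errors divided by $\gamma$ cost no more than the disturbances, up to a transient. The transient may depend on the criterion and the norm of the model, but not on the number of rules or samples. We prove that the infimum of the universal gains of deterministic causal filters is exactly 3. A bank of logarithmically many $p$-norm recursions approaches this value and keeps the unit energy gain of LMS. Conversely, under the same restriction on transients, any finite energy gain forces a gain of at least 3 against amplitude-bounded noise, although the optimum for such noise alone is 2. If the transient may grow with the number of parameters, a computationally impractical filter approaches gain 1 on bounded parameter sets, even with unknown, separated knots.**

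***Index Terms*—Adaptive filtering, dead zone, error nonlinearities, $H^\infty$ robustness, lower bounds, $p$-norm, Sugeno fuzzy models.**

## I. INTRODUCTION

A measured process variable is seldom disturbed in only one way. Quantization produces small persistent errors, sensor faults produce occasional large ones, and imperfect membership functions add errors of no particular form. An adaptive filter has to be chosen before it is known which of these will dominate.

We study data of the form

$$y_j=z_j+v_j,\qquad z_j=G_j^T\alpha^*,\qquad j=1,\dots,T. \tag{1}$$

The unknown vector $\alpha^*\in\mathbb R^K$ holds the consequents of $K$ rules, and $G_j$ holds their firing strengths (see the Appendix). As in Kumar, Stoll, and Stoll [1], the antecedents may be fixed or adapted, and their mismatch is part of $v_j$. A *filter* is any deterministic rule that computes an estimate $\hat z_j$ from $G_1,\dots,G_j$ and $y_1,\dots,y_{j-1}$. Its filtering error is $e_j=z_j-\hat z_j$.

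Fix $2\le p<\infty$, and let $1/p+1/q=1$. A *record* is an instance of (1) with

$$\|G_j\|_p\le U,\qquad |z_j|\le 1, \tag{2}$$

where $U$ is known. The second condition normalizes a known output range. The size of the model is measured by

$$A^2=(p-1)U^2\|\alpha^*\|_q^2 .$$

The usual algorithms have the form

$$f(\alpha_j)=f(\alpha_{j-1})+\mu_j\,\phi(y_j-G_j^T\alpha_{j-1})\,G_j, \tag{3}$$

where $f$ is the gradient of $\frac12\|\cdot\|_q^2$. The nonlinearity $\phi$ corresponds to the criterion $\Omega(x)=\int_0^x\phi$. The choices $x$, $x^3$, and their positive combinations give the least mean squares (LMS), least mean fourth (LMF), and mixed-norm algorithms. Let $\Phi$ be the set of all odd, nondecreasing, twice continuously differentiable $\phi$.

Hassibi, Sayed, and Kailath [2] proved that LMS has the optimal energy gain, namely 1. This was extended to $p$-norms in [3], using the methods of [4]. An essential feature of these bounds is that $K$ enters only through $A$, which matters because a fuzzy rule base grows exponentially with the number of inputs. In [1], algorithm (3) is analyzed for every continuous strictly increasing $\phi$, in a weighted Bregman measure built from that $\phi$. Azizan and Hassibi [5] prove minimax optimality of mirror descent for general losses, again in a measure matched to the loss being descended. Bounded noise is classically handled by a dead zone [6].

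The choice of $\phi$ is raised as a research question in [1, Sec. V]. Under statistical assumptions, one can optimize $\phi$ [7] or combine filters according to their mean-square performance [8]. The mixed design of [9] reconciles two quadratic objectives. In learning theory, omniprediction [10]–[12] serves many losses with one forecast. Its losses are evaluated on the observed outcome, whereas $e_j$ is never observed.

To state the problem, write $N(x,s)$ for the number of indices with $|x_j|>s$. Each definition below must hold for every bound $A_0$ and all records with $A\le A_0$. The constants $C$ and $C_\phi$ must be *dimension-free*: they may depend on $A_0$, but not on $K$, $U$, $T$, or the record.

- *Energy gain* $\Gamma$ means $\sum e_j^2\le\Gamma\sum v_j^2+C$.
- *Peak gain* $\gamma$, at a fixed level $0<s\le 1/2$, means $N(e,\gamma s)\le C$ whenever all $|v_j|\le s$.
- *Universal gain* $\gamma$ means $\sum\Omega(e_j/\gamma)\le\sum\Omega(v_j)+C_\phi$ for every $\phi\in\Phi$.

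We know of no earlier answer to the following questions.

1) Does any filter have a finite universal gain?
2) Can such a filter retain the energy gain of LMS and nearly its computational cost?
3) What is the best universal gain when computation is unrestricted?

The first two answers are yes, and the third is 3. Table I gives the details.

**TABLE I. Infimal gains with dimension-free transients, under (2)**

| Gain | Additional requirement | Infimum |
|---|---|---|
| Energy | None | 1 (known [2], [3]) |
| Peak | None | 2 |
| Peak | Finite energy gain, or energy gain 1 | **3** |
| Universal | None, or energy gain 1 | **3** |

Section II constructs the filter, and Section III analyzes it. Section IV proves the matching lower bounds and then treats unknown antecedents. Remarks and a conclusion follow.

## II. ADAPTIVE FUZZY ALGORITHM

Fix $0<\epsilon\le1/2$ and put $\rho=1+\epsilon$. Let $[x]$ denote the point of $[-1,1]$ nearest to $x$. The filter first replaces $y_j$ by $[y_j]$. This cannot increase $|v_j|$, and all our bounds in terms of $v$ are nondecreasing in each $|v_j|$. We therefore assume $|y_j|\le1$ in Sections II and III.

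The building block is the $p$-norm recursion with step parameter $\lambda>0$ and scalar inputs $g_j$. It starts from $\zeta=0$ and computes

$$u_j=G_j^Tf^{-1}(\zeta_{j-1}),\qquad m_j=[u_j],\qquad \zeta_j=\zeta_{j-1}+\frac{\lambda g_j}{(p-1)U^2}\,G_j . \tag{4}$$

Here $f^{-1}$ is the gradient of $\frac12\|\cdot\|_p^2$. Define

$$h_s(x)=\max(|x|-s,0),\qquad D_s=\frac1{\epsilon s}\int_s^{\rho s}h_t\,dt,\qquad H_s=\frac1s\int_0^sh_t\,dt .$$

Thus $D_s$ is a smoothed dead-zone criterion and $H_s$ is a Huber criterion. Both are even and convex, lie between $0$ and $|x|$, and have derivatives with Lipschitz constant at most $1/(\epsilon s)$.

The filter has three kinds of *members*. Each member has an output $m_j\in[-1,1]$ and a positive weight $w$.

1) *Bank members.* For $i=0,1,\dots$, let $s_i=\rho^{-i}$ and $\tau_i=\lfloor1/s_i\rfloor$. For each $\ell\in\{D_{s_i},H_{s_i}\}$, a copy of (4) starts at time $\tau_i$ with
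$$\lambda=\epsilon^2s_i,\qquad g_j=\ell'(y_j-u_j).$$
Its initial weight is $\epsilon s_i/8$. These members are algorithms of type (3).

2) *The energy member.* This is a copy of (4) started at time 1, with $\lambda=1/2$ and initial weight $1/4$. It is driven by the residual $r_j=y_j-\hat z_j$ of the whole filter:
$$g_j=\begin{cases}r_j,&r_j(u_j-m_j)\le0,\\0,&\text{otherwise.}\end{cases}$$
This treatment of clipping follows the constraint reduction in [13].

3) *The auxiliary member.* Its output is any causal estimate $b_j\in[-1,1]$ supplied by the user, such as a clipped recursive least squares (RLS) estimate or simply zero. Its initial weight is $1/4$.

At time $j$, the output $\hat z_j$ is the minimizer over $a\in[-1,1]$ of

$$J_j(a)=\frac\epsilon2\sum_{\text{started bank members}}w\,\ell(a-m_j)+\frac1{32}\sum_{\text{other two members}}w\,(a-m_j)^2. \tag{5}$$

When $y_j$ arrives, each started member multiplies its weight by $1+d_j$, where

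$$d_j=\begin{cases}\frac\epsilon2\big(\ell(\hat z_j-m_j)-\ell(y_j-m_j)\big),&\text{for bank members},\\[1mm] \frac1{16}\,r_j(m_j-\hat z_j),&\text{for the other two}.\end{cases} \tag{6}$$

A bank member thus gains weight when the filter was farther from it than the measurement was, as judged by that member's own criterion. The product update comes from [14]. Choosing the output so that no outcome can increase the total weight is the method of defensive forecasting, used with expert-specific losses in [15]; see also [16].

At time $j$ there are $M=O(\epsilon^{-1}\ln(j+1))$ started members. Since $J_j'$ is piecewise linear with $O(M)$ breakpoints, one step costs $O(MK+M\ln M)$ operations, apart from computing $b_j$. The filter uses neither $A$, nor $\phi$, nor a noise level.

## III. DETERMINISTIC ANALYSIS

In the three lemmas, sums run from the starting time of the member to any later time.

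*Lemma 1:* For arbitrary inputs $g_j$, recursion (4) satisfies

$$\sum g_j(z_j-u_j)\le\frac{A^2}{2\lambda}+\frac\lambda2\sum g_j^2 .$$

*Proof:* We use the standard inequality [4]

$$\tfrac12\|\zeta+\xi\|_p^2\le\tfrac12\|\zeta\|_p^2+\xi^Tf^{-1}(\zeta)+\tfrac{p-1}2\|\xi\|_p^2 .$$

Put $\mu=\lambda/((p-1)U^2)$, and let $\zeta$ be the final state. Then

$$\mu\sum g_jz_j=\zeta^T\alpha^*\le\tfrac12\|\alpha^*\|_q^2+\tfrac12\|\zeta\|_p^2\le\tfrac12\|\alpha^*\|_q^2+\mu\sum g_ju_j+\tfrac{\mu\lambda}2\sum g_j^2 .$$

Divide by $\mu$. ∎

*Lemma 2:* Let $s>0$ and $\ell\in\{D_s,H_s\}$. With $\lambda=\epsilon^2s$ and $g_j=\ell'(y_j-u_j)$,

$$(1-\epsilon)\sum\ell(y_j-m_j)\le\sum\ell(v_j)+\frac{A^2}{2\epsilon^2s}.$$

*Proof:* Convexity gives $\ell(y_j-u_j)-\ell(v_j)\le g_j(z_j-u_j)$. The Lipschitz bound on $\ell'$ gives

$$0\le\ell\big(x-\epsilon s\,\ell'(x)\big)\le\ell(x)-\tfrac{\epsilon s}{2}\ell'(x)^2,$$

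so $\frac\lambda2g_j^2\le\epsilon\,\ell(y_j-u_j)$. Apply Lemma 1, and then use $|y_j-m_j|\le|y_j-u_j|$. ∎

*Lemma 3:* A member with initial weight $\pi$ satisfies

$$\sum d_j\le\ln(1/\pi)+\sum d_j^2 .$$

*Proof:* The initial weights, including those of members not yet started, total $1/2+\rho/4\le1$. Since $|d_j|\le1/2$, all weights stay positive.

For a bank member, convexity gives $d_j\le-\frac\epsilon2\ell'(\hat z_j-m_j)r_j$. Hence the total weight changes at time $j$ by at most

$$-J_j'(\hat z_j)(y_j-\hat z_j).$$

This is nonpositive, because $\hat z_j$ minimizes $J_j$ on an interval containing $y_j$. Every weight is therefore at most 1, that is, $\pi\prod(1+d_j)\le1$. Take logarithms and use $\ln(1+d)\ge d-d^2$ for $|d|\le1/2$. ∎

Let $\|x\|_{(k)}$ be the sum of the $k$ largest numbers $|x_j|$. For $\phi\in\Phi$, put $c_\phi=\phi'(0)+\max_{[0,1]}|\phi''|$.

***Theorem 1:*** Let

$$\gamma=3\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2,\qquad E=\frac{A^2+9}{2\epsilon^3}.$$

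On every record satisfying (2), the filter of Section II obeys all of the following inequalities, with sums over $1\le j\le T$:

$$\sum\Omega(e_j/\gamma)\le\sum\Omega(v_j)+c_\phi E\qquad\text{for all }\phi\in\Phi, \tag{7}$$

$$\sum h_s(e_j/\gamma)\le\sum h_s(v_j)+E/s\qquad\text{for all }s>0, \tag{8}$$

$$\|e\|_{(k)}\le\gamma\|v\|_{(k)}+2\gamma\sqrt{Ek}\qquad\text{for all }1\le k\le T, \tag{9}$$

$$\sum e_j^2\le\sum v_j^2+2A^2+45. \tag{10}$$

If the measurements lie in $[-1,1]$, then also

$$\sum(y_j-\hat z_j)^2\le\sum(y_j-b_j)^2+45. \tag{11}$$

*Proof:* *Step 1: the criteria in the bank.* Fix a bank member with scale $s_i$ and criterion $\ell$. Over any time interval beginning at $\tau_i$, write

$$X=\sum\ell(\hat z_j-m_j),\qquad Y=\sum\ell(y_j-m_j),\qquad V=\sum\ell(v_j).$$

All summands lie in $[0,2]$, so $\sum d_j^2\le\frac{\epsilon^2}2(X+Y)$. Also $\ln\frac8{\epsilon s_i}\le\frac3{\epsilon s_i}$. Lemma 3 gives

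$$(1-\epsilon)X\le(1+\epsilon)Y+\frac6{\epsilon^2s_i}.$$

Add $(1-\epsilon)Y$, multiply by $1-\epsilon$, and apply Lemma 2:

$$(1-\epsilon)^2(X+Y)\le2V+\frac{A^2+6}{\epsilon^2s_i}.$$

The error splits into three terms,

$$e_j=-v_j+(y_j-m_j)+(m_j-\hat z_j), \tag{12}$$

so convexity gives $\sum\ell(e_j/3)\le(V+X+Y)/3$. Put $\gamma_0=3/(1-\epsilon)^2$. Since $\ell(cx)\le c\,\ell(x)$ for $0\le c\le1$, we obtain

$$\sum\ell(e_j/\gamma_0)\le\sum\ell(v_j)+\frac{A^2+6}{3\epsilon^2s_i} \tag{13}$$

on every interval beginning at $\tau_i$.

*Step 2: all scales, from time 1.* We claim that for $0<s\le1$ and $\ell\in\{h_s,H_s\}$,

$$\sum_{j=1}^T\ell(e_j/\gamma)\le\sum_{j=1}^T\ell(v_j)+E/s. \tag{14}$$

Choose $i$ with $s\le s_i<\rho s$. Let $\tilde\ell=D_{s_i}$ if $\ell=h_s$, and $\tilde\ell=H_{s_i}$ if $\ell=H_s$. The function $h_t$ decreases with $t$, and $h_{ct}(x)\ge h_t(x/c)$ for $c\ge1$. Consequently,

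$$\ell(x/\rho^2)\le\tilde\ell(x)\le\ell(x).$$

Since $\gamma=\rho^2\gamma_0$, inequality (13) for $\tilde\ell$ covers the times $j\ge\tau_i$.

The earlier times split into the intervals $\tau_k\le j<\tau_{k+1}$, $0\le k<i$. The $k$th interval contains at most $\rho/s_k$ times. On it we apply (13) for $D_{s_k}$, together with

$$\ell(x/\rho^2)\le|x|\le D_{s_k}(x)+\rho s_k,\qquad D_{s_k}\le h_s\le\ell .$$

Using $\rho^2\le1/(\epsilon^2s_k)$, the total additive term is at most

$$\sum_{k=0}^i\Big(\frac{A^2+6}{3\epsilon^2s_k}+\rho^2\Big)\le\frac{A^2+9}{3\epsilon^2}\cdot\frac{\rho}{\epsilon s_i}\le\frac Es .$$

This proves (14). It also proves (8), whose left side vanishes for $s>1$ because $|e_j|/\gamma\le2/3$.

*Step 3: all smooth criteria.* Let

$$\Omega_1(x)=\int_0^1h_s(x)\,\phi'(s)\,ds .$$

Then $\Omega_1=\Omega$ on $[-1,1]$, and $\Omega_1\le\Omega$ everywhere. It therefore suffices to prove (7) for $\Omega_1$.

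The function $\psi(s)=\min_{[0,s]}\phi'$ is continuous, nonnegative, and nonincreasing. Hence $\psi(s)=\nu([s,1])$ for a positive measure $\nu$ on $(0,1]$ of mass $\phi'(0)$. By Fubini's theorem,

$$\Omega_1=\int sH_s\,d\nu(s)+\int_0^1h_s\,\big(\phi'(s)-\psi(s)\big)\,ds .$$

Moreover, $0\le\phi'(s)-\psi(s)\le s\max_{[0,1]}|\phi''|$. Integrating (14) according to this representation gives the additive term $c_\phi E$.

*Step 4: the largest errors.* For every $s\ge0$ we have $\|x\|_{(k)}\le ks+\sum h_s(x_j)$, with equality when $s$ is the $k$th largest $|x_j|$. Let $t$ be the $k$th largest $|v_j|$, and take $s=t+\sqrt{E/k}$. By (8),

$$\|e\|_{(k)}/\gamma\le ks+\sum h_t(v_j)+E/s\le\|v\|_{(k)}+2\sqrt{Ek}.$$

*Step 5: the quadratic bounds.* For the energy and auxiliary members, both $|r_j|$ and $|m_j-\hat z_j|$ are at most 2. Lemma 3 and $32\ln4<45$ give

$$2\sum r_j(m_j-\hat z_j)\le45+\tfrac12\min\Big\{\sum r_j^2,\ \sum(m_j-\hat z_j)^2\Big\}. \tag{15}$$

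The energy member satisfies $r_j(z_j-m_j)\le g_j(z_j-u_j)$. This is immediate when $r_j(u_j-m_j)\le0$. Otherwise $m_j=\operatorname{sign}r_j$, so the left side is nonpositive and the right side is zero. Lemma 1 now gives

$$2\sum r_j(z_j-m_j)\le2A^2+\tfrac12\sum r_j^2 .$$

Adding (15) proves (10), because

$$e_j^2-v_j^2=2r_j(z_j-m_j)+2r_j(m_j-\hat z_j)-r_j^2 .$$

Finally, (11) follows from (15) for the auxiliary member and the identity $r_j^2-(y_j-b_j)^2=2r_j(b_j-\hat z_j)-(b_j-\hat z_j)^2$. ∎

Theorem 1 has several direct consequences.

1) One output sequence is certified under the LMS, LMF, and mixed-norm criteria, with no data-dependent weights. The case $k=T$ of (9) covers the absolute error.

2) Let $\|\cdot\|$ be any norm invariant under permutations and sign changes. Domination in all the norms $\|\cdot\|_{(k)}$ implies domination in $\|\cdot\|$ [17, Ch. IV]. Comparing $e$ with the decreasing rearrangement of $|v|$ plus a multiple of $(j^{-1/2})$, we obtain from (9)
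$$\|e\|\le\gamma\|v\|+2\gamma\sqrt E\,\big\|(1,2^{-1/2},\dots,T^{-1/2})\big\| .$$

3) For $p=2$ and $k\ge A^2$, a term of order $A\sqrt k$ in (9) is unavoidable. Present $k$ coordinate vectors without noise, and give each consequent magnitude $A/\sqrt k$ and the sign opposite to the filter's estimate.

4) Suppose that $|y_j|\le1$ and that $v_j$ has zero mean given the past and $G_j$. Then (11) gives $\mathbb E\sum e_j^2\le\mathbb E\sum(z_j-b_j)^2+45$. The filter therefore inherits the average performance of RLS when RLS is its auxiliary member.

## IV. WORST-CASE STUDIES

The factor 3 came from the three terms in (12). We now show that no filter can avoid it. Two modest requirements already conflict: tolerance of sparse outliers, and a gain below 3 against noise of known amplitude.

***Theorem 2:*** Let $2\le p<\infty$, $0<s\le1/2$, and $0<\gamma<3$. There are $a>0$ and $A_0<\infty$ with the following property. For all $\Gamma,C\ge0$ and every integer $L\ge2$, there are a Sugeno model and a bound $U$ for which no filter satisfies both of the following on all records with $A\le A_0$ and $|y_j|\le1$:

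$$N(e,a)\le\Gamma\,N(v,0)+C, \tag{16}$$

$$N(e,\gamma s)<L\quad\text{whenever all }|v_j|\le s. \tag{17}$$

If $\gamma<2$, there is a model for which (17) alone is impossible.

The proof consists of the next two examples. Choose $0<\delta<1/2$ with $(3-\delta)/(1+2\delta)>\gamma$, and put

$$\sigma=\frac s{1+2\delta},\qquad a=\delta\sigma,\qquad A_0=\sqrt{\frac{p-1}{\delta}}\,\exp(p/2).$$

We use the grid model with $n$ inputs and two membership functions per input. All inputs will be Euclidean unit vectors. The Appendix shows that, for every $n$, this model realizes the following outputs with $A\le A_0$:

- the constant $-\sigma$;
- every linear function $\xi^Tx$ with $\|\xi\|_2\le\delta^{-1/2}$.

The data are built in response to the filter, and the true consequents are selected afterward. Because the filter is deterministic, the result is an ordinary fixed record. Coordinate vectors are written $\mathbf i_k$.

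### A. First Example

Let $\gamma<2$ and $n=2^L$. Candidate $k$ is the linear function with $\xi=2\sqrt2\,s\,\mathbf i_k$. Arrange the candidates in a knockout tournament with $L$ rounds.

For a match between $k$ and $k'$, present $x=(\mathbf i_k-\mathbf i_{k'})/\sqrt2$. These two candidates have outputs $2s$ and $-2s$, and all others have output 0. If $\hat z\le0$, return $y=s$ and keep $k$. Otherwise return $y=-s$ and keep $k'$.

Take the winner as the true model. Every disturbance has magnitude $s$, and each of the winner's $L$ matches has $|e|\ge2s$. This contradicts (17).

### B. Second Example

Now let $\gamma<3$, and suppose that a filter satisfies (16). We construct a record violating (17). The filter will be able to exclude candidates only by making errors relative to a constant model. This dilemma resembles apple tasting [18], [19], although here every measurement is revealed.

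*The candidates.* Put $\beta=1/(1+\Gamma)$, and choose an integer $\Delta>L(2+C)\beta^{-L}$. Consider the grid

$$\mathcal S_0=\prod_{l=1}^L\{1,\dots,M_l\},\qquad M_l=\Delta^{L+1-l},$$

and write $N_0=|\mathcal S_0|$. A *line in direction $l$* is obtained by fixing all coordinates except the $l$th. The $N_0/M_l$ lines in that direction partition the grid.

We represent points and lines by unit vectors, with a separation that does not deteriorate as $L$ grows. A related dimension-free property of Hamming adjacency is discussed in [20]. In $\mathbb R^{M_l+1}$, let

$$\mathbf n_k=\sqrt\delta\,\mathbf i_0+\sqrt{1-\delta}\,\mathbf i_k,\qquad 1\le k\le M_l .$$

These are unit vectors, with $\mathbf n_k^T\mathbf i_0=\sqrt\delta$ and $\mathbf n_k^T\mathbf n_{k'}=\delta$ for $k\ne k'$. To a point $t$, assign

$$\xi_t=\mathbf n_{t_1}\otimes\cdots\otimes\mathbf n_{t_L}\in\mathbb R^n,\qquad n=\prod_l(M_l+1).$$

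To a line $\Lambda$ in direction $l$, assign the analogous product $x_\Lambda$ formed from its fixed coordinates, with $\mathbf i_0$ as the $l$th factor. If $t$ disagrees with $d$ of these fixed coordinates, then $\xi_t^Tx_\Lambda=\delta^{d+1/2}$.

Candidate $t$ is $F_t(x)=2\sigma\delta^{-1/2}\xi_t^Tx$. It has $A\le A_0$, and

$$F_t(x_\Lambda)=2\sigma\ \text{ if }t\in\Lambda,\qquad 0\le F_t(x_\Lambda)\le2\sigma\delta\ \text{ if }t\notin\Lambda. \tag{18}$$

In particular, its outputs on these inputs lie in $[0,1]$.

*The data.* The record has $L$ stages. In stage $l$, present $x_\Lambda$ once for each line in direction $l$, in nonincreasing order of $|\Lambda\cap\mathcal S_{l-1}|$. Respond as follows.

- If $\hat z>-\sigma+a$, return $y=-\sigma$ and call the line *rejected*.
- Otherwise, return $y=\sigma$ and call the line *accepted*.

Let $\mathcal S_l$ consist of the points of $\mathcal S_{l-1}$ whose line in direction $l$ was accepted.

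*Some point survives.* Every initial part of these data is a record for the constant model $-\sigma$. For that model, a rejected line gives $|e|>a$, and only accepted lines give $v\ne0$.

Let $Q(k)$ be the number of accepted lines among the first $k$ lines of stage $l$. Let $T_l=\sum_{i<l}N_0/M_i$ be the length of the earlier stages. By (16),

$$k-Q(k)\le\Gamma\big(Q(k)+T_l\big)+C,$$

and therefore

$$Q(k)\ge\beta k-T_l-C. \tag{19}$$

Let $c_1\ge c_2\ge\cdots$ be the numbers $|\Lambda\cap\mathcal S_{l-1}|$ in the order presented, followed by zeros. They sum to $|\mathcal S_{l-1}|$, and $c_1\le M_l$. Summation by parts and (19) give

$$|\mathcal S_l|=\sum_kQ(k)(c_k-c_{k+1})\ge\beta|\mathcal S_{l-1}|-(T_l+C)M_l .$$

The decreasing side lengths make the last term small:

$$T_lM_l=N_0\sum_{i<l}\Delta^{i-l}\le\frac{2N_0}\Delta,\qquad M_l\le\frac{N_0}\Delta .$$

Induction on $l$ yields

$$\frac{|\mathcal S_L|}{N_0}\ge\beta^L-\frac{L(2+C)}\Delta>0 .$$

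*The contradiction.* Choose $t\in\mathcal S_L$, and take $F_t$ as the true model. On lines not containing $t$, (18) gives $|v|\le\sigma+2\sigma\delta=s$. All $L$ lines containing $t$ were accepted. On each of them, $|v|=\sigma\le s$ and

$$e\ge2\sigma-(-\sigma+a)=(3-\delta)\sigma>\gamma s .$$

This contradicts (17) and completes the proof of Theorem 2. ∎

### C. The Optimal Gains

***Corollary 1:*** Fix $2\le p<\infty$ and $0<s\le1/2$, assume (2), and require dimension-free transients.

1) The infimum of the universal gains is 3.
2) The infimum of the peak gains is 2 over all filters, and 3 over filters with finite energy gain.
3) Both values 3 are unchanged if energy gain 1 is required.
4) No filter satisfies $\|e\|_{(k)}\le\gamma\|v\|_{(k)}+C\sqrt k$ for all $k$ with $\gamma<3$.

*Proof:* By Theorem 1, energy gain 1 is compatible with a universal gain $\gamma$ arbitrarily close to 3. If all $|v_j|\le s$ and $\gamma'>\gamma$, then (8) gives

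$$N(e,\gamma's)\le\frac{E}{s^2(\gamma'/\gamma-1)},$$

so the same filter has peak gain $\gamma'$.

For the peak gain alone, use the output $m_j$ of Lemma 2 with $\ell=D_s$. If all $|v_j|\le s$, then $\sum D_s(v_j)=0$. Each time with $|y_j-m_j|>(1+2\epsilon)s$ contributes at least $\epsilon s$ to $\sum D_s(y_j-m_j)$, so the number of such times has a dimension-free bound. At all other times $|e_j|\le(2+2\epsilon)s$. The last assertion of Theorem 2 is the matching lower bound.

For the other lower bounds, note that $|v_j|\le2$ when $|y_j|\le1$. Energy gain $\Gamma$ then gives $a^2N(e,a)\le4\Gamma N(v,0)+C$, which has the form (16). Theorem 2 thus excludes a peak gain below 3.

A universal gain $\gamma$ gives energy gain $\gamma^2$, by taking $\phi(x)=x$. It also gives every peak gain $\gamma'>\gamma$, by taking $\phi(x)=\operatorname{sign}(x)h_s(x)^3$. Hence $\gamma\ge3$.

In statement 4, the choice $k=N(e,a)$ gives

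$$ka\le2\gamma N(v,0)+C\sqrt k\le2\gamma N(v,0)+\frac{ka}2+\frac{C^2}{2a},$$

which again has the form (16). If all $|v_j|\le s$ and $\gamma<\gamma'<3$, the choice $k=N(e,\gamma's)$ gives $k(\gamma'-\gamma)s\le C\sqrt k$. This bounds $k$ and contradicts Theorem 2. ∎

### D. Third Example: Unknown Antecedents

The obstruction requires models of unbounded size. It disappears when the transient may depend on the number of parameters, and the antecedents then need not be known.

Let $\mathcal F$ be a known family of functions with values in $[-1,1]$. Suppose that, for some $R\ge4$ and every $0<\eta\le1$, it has an $\eta$-net in the uniform norm with at most $(R/\eta)^d$ elements. Trapezoidal Sugeno models with bounded consequents and separated knots form such a family (see the Appendix). The data are now $y_j=F(x_j)+v_j$ for an unknown $F\in\mathcal F$. The filter sees $x_j$ before estimating $F(x_j)$.

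***Theorem 3:*** For $0<\epsilon\le1/2$, there is a filter such that, for all $F\in\mathcal F$, all inputs and disturbances, and all $0<s\le2$,

$$N\big(e,(1+4\epsilon)s\big)\le(1+4\epsilon)N(v,s)+\frac{2(d+1)}\epsilon\ln\frac R{\epsilon s}. \tag{20}$$

*Proof:* Clip the measurements as before, and let $t_i=2\rho^{-i}$ for $i\ge0$. For each element $F'$ of an $\epsilon t_i$-net, create a member with initial weight

$$\pi=\frac{\epsilon t_i}4\Big(\frac{\epsilon t_i}R\Big)^d .$$

These weights total at most $\rho/2\le1$. Let the member's loss $\ell_j(a)$ be 1 if $|a-F'(x_j)|>\rho t_i$, and 0 otherwise.

Choose $\hat z_j$ to minimize $\sum w\,\ell_j(a)$ on $[-1,1]$. A minimizer exists by lower semicontinuity. Multiply each weight by $1+\epsilon(\ell_j(\hat z_j)-\ell_j(y_j))$. The total weight cannot increase, so the argument of Lemma 3 gives

$$(1-\epsilon)\sum\ell_j(\hat z_j)\le(1+\epsilon)\sum\ell_j(y_j)+\epsilon^{-1}\ln(1/\pi).$$

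Take $i$ with $s\le t_i<\rho s$, and $F'$ within $\epsilon t_i$ of $F$. Then $\ell_j(y_j)=1$ implies $|v_j|>s$. Since $(1+4\epsilon)s\ge(1+2\epsilon)t_i$, an error exceeding $(1+4\epsilon)s$ implies $\ell_j(\hat z_j)=1$. Finally, use $(1+\epsilon)/(1-\epsilon)\le1+4\epsilon$ and $\ln(1/\pi)\le(d+1)\ln(R/(\epsilon s))$. ∎

Integrate (20) against $\phi(s)\,ds$ on $(0,2]$, divide by $1+4\epsilon$, and use convexity. This gives gain $(1+4\epsilon)^2$ for every $\phi\in\Phi$, with a transient that depends on $d$ and $R$ but not on $T$. The filter has infinitely many members, so Theorem 3 is only an existence result.

## V. SOME REMARKS

1) Theorem 1 uses only (1) and (2). It therefore applies to any model that is linear in its unknown parameters, including first-order Sugeno models and transversal filters.

2) The nonlinearities in [1] are strictly increasing, while the proof of Corollary 1 uses one with a dead zone. For bounds with a transient proportional to $c_\phi$, as in (7), this makes no difference: apply the bound to $\phi(x)+\eta x$ and let $\eta\to0$. We have not determined the optimal gain when $\phi$ must be strictly increasing and the transient may depend on it arbitrarily.

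3) A three-term triangle inequality also produces the factor 3 in density selection. There, allowing outputs outside the model class reduces the factor to 2 [21]. Theorem 2 already allows arbitrary outputs, memory, and computation.

4) The lower bound concerns guarantees that are uniform in the model size. For fixed $\Gamma$ and $C$, the second example uses $\exp(O(L^3))$ samples and a very large rule base to produce $L$ large errors. It does not describe typical behavior on small models.

5) Each bank member is a rule base with the given antecedents, but the output of (5) need not be the output of a single such rule base. We have not optimized the factor $\epsilon^{-3}$ in $E$, and we do not know whether the infimum 3 is attained.

## VI. CONCLUSION

With bounded regressors and a known output range, deterministic robustness does not require selecting an error nonlinearity in advance. One filter, at a logarithmic multiple of the cost of LMS, has gain arbitrarily close to 3 under every criterion generated by $\Phi$ and keeps energy gain 1. No deterministic filter has a smaller universal gain with a transient independent of the number of rules and samples. Sparse outliers and bounded noise of one known amplitude are already enough to force this constant.

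## APPENDIX
## SUGENO MODELS USED IN THE EXAMPLES

In a zero-order grid model, each input has membership functions that sum to one. A rule selects one membership function for each input, and its firing strength is their product. The output is $G^T(x,\theta)\alpha$, where $\theta$ lists the knots. Since $G$ is a probability vector, consequents in $[-1,1]$ give outputs in $[-1,1]$.

*1) The model of Theorem 2.* Give each of $n$ inputs the memberships $(1\pm x_i)/2$ on $[-1,1]$. The $K=2^n$ rules are indexed by $\omega\in\{-1,1\}^n$, with

$$G_\omega(x)=K^{-1}\prod_i(1+\omega_ix_i).$$

This is a probability distribution on $\omega$ with mean $x$. Hence the consequents $\alpha_\omega=\xi^T\omega$ produce the output $\xi^Tx$, and constant consequents produce a constant output. For $\|x\|_2\le1$, the inequality $1+t\le\exp t$ gives

$$\|G(x)\|_p^p\le K^{1-p}\prod_i\cosh(px_i)\le K^{1-p}\exp(p^2/2).$$

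We may therefore take $U=K^{-1/q}\exp(p/2)$.

Since $q\le2$, the linear consequents satisfy $\|\alpha\|_q\le K^{1/q}\|\xi\|_2$. It follows that

$$A\le\sqrt{p-1}\,\exp(p/2)\,\|\xi\|_2$$

for every $n$. For the constant $-\sigma$, the same bound holds with $\sigma$ in place of $\|\xi\|_2$. Individual linear consequents may exceed 1 in magnitude, but (2) restricts only the outputs on the record.

*2) The family of Theorem 3.* Use trapezoidal memberships on a bounded input box, with consequents in $[-1,1]$ and consecutive knots separated by at least a fixed positive distance. The separation condition is the interpretability constraint of [1]. The admissible pairs $(\alpha,\theta)$ form a bounded polytope. On it, the memberships and hence the output are Lipschitz in the parameters, uniformly in $x$. A net of this polytope gives the required net of functions, with $d=K+\dim\theta$ and with $R$ depending on the model and the knot separation.
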